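# Survival and Collapse of Uncertainty in Variational Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational neural network can be trained on the expected loss alone, with no divergence to the prior. In overparametrized linear models, the implicit bias of gradient descent then retains the prior's uncertainty away from the data. Whether it does so in nonlinear networks has been open. We prove that in general it does not, and identify conditions under which it does. For every architecture, locally optimal Gaussians are supported on affine subspaces of constant loss. For ReLU networks of any depth and width, we classify these subspaces through generic weights and prove late-phase convergence to a point mass when the training features span each stochastic layer's inputs. For a wide Gaussian head on a trainable deep backbone, we find a sharp threshold from random initialization: uncertainty survives if the hidden covariance has rank $D^{o(1)}$ in the width $D$, and vanishes at every input if it has rank at least $D^p$ for some $p>0$. Finally, we characterize the implicit bias in classification as margin maximization over affine subspaces.

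## 1 Introduction

A distribution over the weights of a network is useful when its samples agree on the training data and disagree elsewhere. Variational inference encourages disagreement through a divergence to a prior [2], but this regularizer can distort predictions or overwhelm the data [3, 4].

Wenger et al. [1] proposed Implicit Bias Variational Inference (IBVI), which drops the divergence and initializes the optimizer at the prior. For overparametrized linear regression, they proved that training selects the zero-loss Gaussian closest to the prior in 2-Wasserstein distance. Uncertainty therefore survives in every direction the data leave undetermined. The method is intended for deep networks, where their evidence is empirical.

We analyze nonlinear networks directly and find that the linear picture fails in two ways. There may be no nontrivial Gaussian of zero loss near a trained network, however many parameters it has. And when such Gaussians exist, noise in one layer can erase the uncertainty of the next.

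**Contributions.** For any architecture, local minimizers and limits of single-sample SGD are supported on affine subspaces of constant loss (Theorem 1). For deep ReLU networks, we determine these subspaces and prove collapse to a point mass at the optimal rate $1/\log t$ (Theorem 2). For networks with a wide last hidden layer, we give a sharp threshold on the covariance rank between survival and collapse (Theorem 3). We also extend the max-margin characterization of IBVI from linear models to homogeneous ReLU networks (Theorem 4).

## 2 Background

Let $f_w$ be a network with weights $w\in\mathbb R^P$, and let $\mathcal L(w)=\sum_{n=1}^N\ell_n(f_w(x_n))$ be its loss on data $(x_n,y_n)$. In regression, $\ell_n(u)=\frac12(u-y_n)^2$. Norms are Euclidean or Hilbert–Schmidt unless marked "op".

**Training via the Expected Loss.** IBVI uses the family $q_\theta=\mathcal N(\mu,SS^\top)$ with $\theta=(\mu,S)$ and minimizes

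$$F(\theta)=\mathbb E\,\mathcal L(\mu+Sz),\qquad z\sim\mathcal N(0,I_R).$$

The factor $S$ ranges over a fixed linear subspace of $\mathbb R^{P\times R}$. The family is *layerwise* if some layers are stochastic, each with its own block of $z$, and the others are deterministic. We write $\Lambda=\log(1/F)$.

**Gradient Flow.** A gradient flow is a locally absolutely continuous curve with $\dot\theta_t\in-\partial F(\theta_t)$ almost everywhere, where $\partial$ is the Clarke subdifferential. Our results hold for every such curve. The predictive variance is $V_t(x)=\operatorname{Var}_{w\sim q_{\theta_t}}f_w(x)$.

**ReLU Networks.** A depth-$L$ network computes

$$h^0=(x,1),\qquad u^l=W^lh^{l-1},\qquad h^l=([u^l]_+,1),\qquad f_w(x)=u^L\in\mathbb R.$$

Bias-free networks omit the constant coordinates. The matrix $H^l(w)$ has the columns $h^l(x_1),\dots,h^l(x_N)$.

## 3 From Linear Models to Nonlinear Networks

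### 3.1 Two Mechanisms of Collapse

We first describe the mechanisms informally.

**Gaussians Need Straight Lines.** The support of a Gaussian is an affine subspace. So is the set of interpolating linear models. The interpolating weights of a network can also have dimension $P-N$, but this set bends whenever a unit switches on or off. It need not contain a single line through a given interpolator.

**Hidden Noise Acts as a Ridge Penalty.** The output covariance shrinks in every direction excited by the hidden features of the training data. Deterministic features excite at most $N$ directions. Noise of rank $R$ excites about $NR^i$ directions through its degree-$i$ polynomials. If $R$ is a positive power of the width, a bounded degree already reaches all directions, including those that carry uncertainty about test inputs.

### 3.2 Related Work

The closest work is [1], whose implicit bias theorems concern linear models. Marusic et al. [5] study stable learning rates for the same objective. Ziyin et al. [6] prove that optimal wide stochastic networks have vanishing variance on the *training set*, and observe decreasing test variance numerically. Miani et al. [7] obtain positive test variance from Gaussians in the kernel of the Jacobian, for the *linearized* network. With a KL term, wide mean-field networks can instead revert to the prior [4]. None of these results determines the test variance of a nonlinear network trained by IBVI.

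Several of our tools come from earlier work. The heat equation is standard in Gaussian homotopy, where Iwakiri et al. [8] consider global minimizers over mean and variance. Theorem 2 uses the finite-length argument of Łojasiewicz [14], with a new gradient inequality for Gaussian tails. The degree counting behind Theorem 3 is in the spirit of Ghorbani et al. [9], and Lemma S3 is a classical device for ridge functions [10]. Theorem 4 follows the margin strategy of Lyu and Li [11]; see also [12, 13]. Their results concern finitely many loss terms, and their margin inequalities do not carry over to a Gaussian expectation. We control the error through the change in the covariance.

## 4 Theoretical Analysis

### 4.1 Arbitrary Architectures

**Theorem 1** (Training Selects Flat Subspaces). *Let $\mathcal L$ be continuous with at most polynomial growth.*

*(a) If $(\mu,S)$ is a local minimizer of $F$, then $\mathcal L$ is constant on $\mu+\operatorname{range}S$.*

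*(b) Suppose $\mathcal L$ is the average of finitely many minibatch losses, each either $C^1$ or a $C^1$ loss of a ReLU network differentiated by backpropagation. Run SGD with a constant learning rate and optional heavy-ball momentum, drawing an independent uniform minibatch and one weight sample per step. Almost surely, if the iterates converge, their limit has the property in (a).*

*Proof.* See Section S1.2. ∎

For a loss with bounded sublevel sets, every local minimizer is therefore a point mass. In particular, this holds once any $L_2$ penalty on the sampled weights is added to a nonnegative loss.

### 4.2 Regression with Deep ReLU Networks

An activation pattern $\pi$ assigns $0$ or $1$ to each hidden unit. Let $f^\pi_w(x)$ be the polynomial in $w$ obtained by replacing each ReLU with multiplication by this number. Let $\pi_n(w)$ indicate the units with positive preactivation at $x_n$.

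Call $w$ *regular* if, for each $n$, no hidden preactivation at $x_n$ is zero and $f^\pi_w(x_n)\ne f_w(x_n)$ for all $\pi\neq\pi_n(w)$. This condition is open. It holds for almost every network in which each training input activates some unit in each hidden layer (Lemma S2).

Call $w$ *spanning* if $H^{l-1}(w)$ has full row rank for every stochastic layer $l$.

**Theorem 2** (Collapse in Deep Networks). *Consider regression with a ReLU network of any depth and widths.*

*(a) Let $\mu$ be regular and $S$ arbitrary. Then $\mathcal L$ is constant on $\mu+\operatorname{range}S$ if and only if*

$$\operatorname{range}S\subseteq\mathcal Z(\mu):=\{(\Delta^1,\dots,\Delta^L):\ \Delta^lH^{l-1}(\mu)=0\text{ for all }l\}.$$

*(b) Let the family be layerwise, and let $\mathcal K$ be a compact set of parameters $\theta$ with regular, spanning means. There is $\varepsilon>0$ such that every gradient flow that visits $\mathcal K\cap\{F<\varepsilon\}$ converges to a point mass at an interpolating network. Moreover, $\|S_t\|^2=O(1/\log t)$, and $V_t(x)=O(1/\log t)$ uniformly on bounded sets of inputs.*

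*(c) This rate for $S_t$ is optimal. Suppose that a single layer, with at least $5N$ weights, is stochastic. Let $w_\star$ be a regular, spanning interpolator whose training Jacobian with respect to that layer has rank $N$. From mean $w_\star$ and any sufficiently small nonzero isotropic covariance in that layer, $\|S_t\|^2=\Theta(1/\log t)$.*

*Proof.* See Section S1.3. ∎

The linearized network has at least $P-N$ directions available for uncertainty. By (a), the actual network has only the null spaces of its individual layers. What matters is therefore the size of $N$ relative to the *width*.

For an example, take width and input dimension $D$, and $N=D+1$ affinely independent inputs with positive coordinates. Choose generic hidden weights near the identity and label the inputs with this network. Then $P\asymp LD^2\gg N$, yet every layerwise prior concentrated near the network collapses. Part (c) shows that such collapse can be too slow to observe in an experiment.

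### 4.3 Regression with a Wide Layer

A layer much wider than $N$ has a large null space. We now ask whether training keeps its uncertainty there. Consider

$$f(x)=\sum_{j=1}^Da_j\,[w_j^\top k_\omega(x)]_+,$$

where $k_\omega$ is a deterministic backbone with trainable parameters $\omega$.

**Assumption 1.** Each map $\omega\mapsto k_\omega(x)$ is locally Lipschitz and semialgebraic, with values in the unit sphere of $\mathbb R^d$, $d\ge2$. For every $\omega$, the vectors $k_\omega(x_1),\dots,k_\omega(x_N)$ are pairwise non-parallel.

For distinct inputs, one may normalize $(1,x,g_\omega(x))$, where $g_\omega$ is any deep ReLU network. Two-layer networks on non-parallel unit inputs are also covered.

The last two layers are Gaussian: $w_j=m_j+B_jz$ and $a=b+Az'$, with independent standard normal $z\in\mathbb R^R$ and $z'\in\mathbb R^D$. We initialize independently at the scales of the standard parametrization:

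$$m_j\sim\operatorname{Unif}[-1,1]^d,\qquad (B_j)_{ir}\sim\mathcal N(0,\sigma_1^2/R),\qquad b=0,\qquad A=\sigma_2D^{-1/2}I_D.$$

All parameters are trained. The data, the initial backbone and $\sigma_1,\sigma_2>0$ are fixed, while $R=R(D)\geq1$. Let $t_\varepsilon$ be the first time at which $F\le\varepsilon$. "With high probability" refers to the initialization as $D\to\infty$.

**Theorem 3** (Sharp Rank Threshold). *Suppose Assumption 1 holds.*

*(a) If $\log R/\log D\to0$, uncertainty survives. Let $x$ be an input whose initial backbone feature is parallel to none of the training features. There is $c>0$ such that, for every $\varepsilon>0$, with high probability*

$$t_\varepsilon<\infty\qquad\text{and}\qquad V_{t_\varepsilon}(x)\ge c.$$

*(b) If $R\ge D^p$ for some $p>0$, uncertainty collapses everywhere. There are $C,\alpha>0$ such that, for every $\varepsilon>0$, with high probability*

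$$t_\varepsilon\le\sigma_2^2/\varepsilon\qquad\text{and}\qquad \sup_xV_{t_\varepsilon}(x)\le C\varepsilon^\alpha.$$

*Part (b) also holds for the exactly isotropic hidden prior, whose covariance factor is $\sigma_1I_{dD}$.*

*Proof.* See Section S1.4. ∎

Every rank sequence outside case (a) has a subsequence in case (b), so the threshold is sharp. The theorem requires neither a small prior nor an assumption that training succeeds. In [1], small ranks serve to reduce computational cost. In the present setting they are necessary: at full rank, fitting the data removes the uncertainty at every input.

### 4.4 Binary Classification

Let $y_n\in\{\pm1\}$, write $\gamma_n(w)=y_nf_w(x_n)$, and let $\mathcal L=\sum_n\log(1+e^{-\gamma_n})$. Consider the problem

$$\min_\mu\tfrac12\|\mu\|^2\quad\text{s.t.}\quad\gamma_n(w)\ge1\quad\text{for all }n\text{ and all }w\in\mu+\operatorname{range}S.\tag{1}$$

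For a linear model, its constraints force zero variance on the training data, and its solution is the max-margin vector. These are the conditions that define the feasible set in [1, Theorem 2].

**Theorem 4** (Implicit Bias in Classification). *Consider a bias-free ReLU network of depth $L\ge2$. There is $K$, depending only on the architecture, the data and $R$, with the following property. Suppose a gradient flow satisfies $F(\theta)\le(e+\|\theta\|)^{-K}$ at some time, and put $\tilde\mu_t=\mu_t/\Lambda_t^{1/L}$.*

*(a) $\|\mu_t\|\to\infty$, and $\Lambda_t/\|\mu_t\|^L$ has a finite positive limit. The factor $S_t$ is bounded if $L\geq3$, and $\|S_t\|^2=O(\log\|\mu_t\|)$ if $L=2$.*

*(b) If $L\ge3$, every limit point of $(\tilde\mu_t,S_t)$ is feasible for (1).*

*(c) Every limit point $\mu_\star$ of $\tilde\mu_t$ is asymptotically stationary in the following sense. There are times $t_k\to\infty$ with $\tilde\mu_{t_k}\to\mu_\star$, and measures $\lambda_k$ of bounded mass on triples $(n,w,\xi)$ with $w\in\tilde\mu_{t_k}+\operatorname{range}S_{t_k}$ and $\xi\in\partial\gamma_n(w)$, such that*

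$$\int\xi\,d\lambda_k\to\mu_\star,\qquad \gamma_n(w)\to1\ \text{ in }\lambda_k\text{-measure}.$$

*(d) If $L\le3$, then $\mu_\star$ is a KKT point of the ordinary max-margin problem, that is, of (1) with $S=0$.*

*Proof.* See Section S1.5. ∎

Under the limiting rescaled Gaussian in (b), *every* sample classifies the training data with margin at least one. However, this rescaling acts on the mean only. For the network actually trained, (a) and the Gaussian Poincaré inequality give $V_t(x)/\Lambda_t^2\to0$ uniformly on bounded sets. A temperature that keeps the training logits bounded therefore sends the logit variance to zero at every input.

**Limitations.** Theorems 2–4 concern gradient flow. Theorems 2(b) and 4 describe the late phase of training, and we do not show that every prior reaches it. In particular, training could approach a non-regular mean. In Theorem 3, only the last hidden layer grows, and the output prior is isotropic. For $L\ge4$, Theorem 4 gives asymptotic stationarity without exact KKT multipliers. Our results do not contradict the gains in accuracy and calibration reported in [1].

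## 5 Conclusion

Overparametrization alone does not protect the uncertainty of a nonlinear network trained on the expected loss. Around a generic ReLU network, uncertainty can persist only in the null spaces of individual layers. Even a wide output layer loses it when the preceding layer carries noise of polynomial rank, and keeps it when that rank is subpolynomial. Whether the same threshold holds when all layers grow together remains open.

# Supplementary Material

## S1 Theoretical Results

Positive constants $c,C$ may change from line to line.

### S1.1 Preliminaries

**Lemma S1.** *In the settings of Theorems 2–4, $F$ is locally Lipschitz, and the following hold.*

*(i) Each $G\in\partial F(\theta)$ satisfies $\langle G,(\delta\mu,\delta S)\rangle=\mathbb E\langle g(z),\delta\mu+\delta Sz\rangle$. Here $g(z)=\sum_n\ell_n'(f_w(x_n))\xi_n(z)$, where $w=\mu+Sz$ and $\xi_n(z)\in\partial_wf_w(x_n)$ is measurable.*

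*(ii) Along a gradient flow, $\dot F=-\|\dot\theta\|^2$ almost everywhere. Hence $\|\theta_t-\theta_0\|^2\le tF(\theta_0)$.*

*(iii) Each $G\in\partial F(\theta)$ satisfies $\langle G,(0,S)\rangle=\mathbb E[\mathcal L(\mu+Sz)(\|z\|^2-R)]$.*

*Proof.* The local Lipschitz constants of the integrand grow polynomially in $z$. The subdifferential of the integral is therefore contained in the integral of the subdifferentials [15, Theorem 2.7.2]. The sum and chain rules give (i).

A locally Lipschitz semialgebraic function $f$ satisfies $\frac d{dt}f(w_t)=\langle\xi,\dot w_t\rangle$ for almost every $t$ and all $\xi\in\partial f(w_t)$, along any absolutely continuous curve [16, Theorem 5.8]. Applying this to $\mu_t+S_tz$ and using Fubini's theorem gives (ii), as in [17]. Applying it along rays in $z$ gives $\langle g(z),Sz\rangle=z^\top\nabla_z\mathcal L(\mu+Sz)$ almost everywhere. Gaussian integration by parts gives (iii). ∎

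### S1.2 Arbitrary Architectures (Proof of Theorem 1)

**(a)** The function

$$u(\zeta,\tau)=F(\mu+S\zeta,\sqrt\tau S)=\mathbb E\,\mathcal L\big(\mu+S(\zeta+\sqrt\tau z)\big)$$

solves $\partial_\tau u=\frac12\Delta_\zeta u$ for $\tau>0$ and has a local minimum at $(0,1)$. By the strong minimum principle for the heat equation, $u(\cdot,1)$ is constant near $0$. Its derivatives at $0$ are the Hermite coefficients of $z\mapsto\mathcal L(\mu+Sz)$. All coefficients of positive degree vanish, so this continuous function is constant.

**(b)** The computed gradient $g$ of a minibatch loss is locally bounded, and its integral along a segment is the increment of that loss. For backpropagation this is proved in [18].

Suppose $\theta_k\to(\mu,S)$ and some minibatch loss differs at $\mu+Sz_0$ and $\mu+Sz_1$. For large $k$ and all small $\zeta$, its values at $\mu_k+S_k(z_0+\zeta)$ and $\mu_k+S_k(z_1+\zeta)$ differ by a fixed amount. Integrating along these segments and over $\zeta$ bounds $\int\|g(\mu_k+S_kz)\|\,dz$ from below on a fixed ball. The integrand is uniformly bounded there.

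Hence, for some rational $c>0$ and all large $k$, the sampled gradient in $\mu$ has norm at least $c$ with conditional probability at least $c$. By the conditional Borel–Cantelli lemma, applied for each rational $c$, this happens infinitely often, apart from a null event. But the sampled gradient is a fixed linear combination of $\mu_{k+1}-\mu_k$ and $\mu_k-\mu_{k-1}$, which tend to zero. ∎

### S1.3 Deep ReLU Networks (Proof of Theorem 2)

**Lemma S2.** *Almost every $w$ for which each $\pi_n(w)$ has an active unit in each hidden layer is regular.*

*Proof.* Let $\pi'$ have an active unit in each layer, and let $\pi\ne\pi'$. Choose a unit at which they differ, in the last layer where they differ. Differentiate $f^\pi_w(x_n)$ and $f^{\pi'}_w(x_n)$ with respect to its bias. One derivative is zero. The other is a nonempty sum of distinct monomials, one for each active path to the output. So the two polynomials agree only on a null set. Varying a bias also shows that each preactivation vanishes only on a null set. ∎

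**Proof of (a).** If $v\in\mathcal Z(\mu)$, induction over the layers shows that $\mu+v$ and $\mu$ have the same preactivations on the training data.

Conversely, suppose $\mathcal L(\mu+tv)$ is constant in $t\in\mathbb R$. By semialgebraicity, removing finitely many points splits $\mathbb R$ into intervals on which all patterns are constant. On each interval, the residuals are real polynomials in $t$ with constant sum of squares, so each is constant. By continuity, $f_{\mu+tv}(x_n)=f_\mu(x_n)$ for all $t$.

If $\pi$ is the pattern at $x_n$ on one of these intervals, the polynomial $f^\pi_{\mu+tv}(x_n)$ is thus identically $f_\mu(x_n)$. Evaluating at $t=0$ and using regularity gives $\pi=\pi_n(\mu)$. The patterns are therefore the same on all intervals.

Write $v=(\Delta^l)_l$, and suppose inductively that $h^{l-1}(x_n)$ does not depend on $t$. Then $u^l(x_n)$ is affine in $t$ with slope $\Delta^lh^{l-1}(x_n)$. A nonzero slope would change the pattern if $l<L$, and the output if $l=L$. Hence $v\in\mathcal Z(\mu)$. ∎

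**Proof of (b).** By (a), every zero of $F$ in $\mathcal K$ has the form $(w_\star,0)$. By compactness, it suffices to prove the conclusion for flows starting near one such point.

Put $\pi_n=\pi_n(w_\star)$. Choose $\delta>0$ so that every $w$ with $\|w-w_\star\|\le2\delta$ is regular and spanning, has the patterns $\pi_n$, and satisfies

$$|f^\pi_w(x_n)-y_n|\ge c\qquad(\pi\ne\pi_n).\tag{S1}$$

Below, $\theta$ is close to $(w_\star,0)$, so that $\|\mu-w_\star\|\le\delta$ and both $s=\|S\|$ and $F$ are small.

*Step 1: The loss controls the covariance.* Let $v$ be a unit vector supported on the stochastic layers. By (a), $\mathcal L(\mu+tv)$ is not identically zero. By compactness in $(\mu,v)$, it is at least $c$ for some $|t|\le C$.

If $s>0$, take a top right singular vector $e$ of $S$ and put $v=Se/\|Se\|$, noting that $\|Se\|\ge s/\sqrt R$. For small $s$, we have $\mathcal L(\mu+Sz)\ge c/2$ on the unit ball around $te/\|Se\|$. Hence $F\ge e^{-C/s^2}$, or

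$$s^2\le C/\Lambda.\tag{S2}$$

*Step 2: The loss controls pattern changes.* Assume $F>0$. Let $\mathcal B$ be the set of $z$ for which, at $\mu+Sz$, some hidden training preactivation is zero or differs in sign from its value at $w_\star$. We claim that

$$\mathbb E\big[(1+\|z\|)^{2L}1_{\mathcal B}\big]\le CF\Lambda^C.\tag{S3}$$

Put $Z=2\sqrt\Lambda$. The region $\|z\|>Z$ contributes at most $Ce^{-Z^2/4}=CF$.

Fix $z_0\in\mathcal B$ with $\|z_0\|\le Z$, and let $Q=z_0+[-1/Z,1/Z]^R$. Choose an offending input $x_n$ and an offending unit in the earliest layer for that input. Let $p(z)$ be this unit's preactivation computed with the fixed pattern $\pi_n$, signed so that $p(0)>0$. Then $p(z_0)\le0$.

Because the family is layerwise, $p$ is affine in each block of $z$. Resample the blocks of $z_0$ uniformly in $Q$, one at a time. By symmetry, each step does not increase $p$ with conditional probability at least $1/2$. As $p$ is a nonzero polynomial, $p<0$ on at least a fraction $2^{-L}$ of $Q$. The pattern at $x_n$ differs from $\pi_n$ there. So a single pattern $\pi\ne\pi_n$ occurs on a set $E\subseteq Q$ with $|E|\ge c|Q|$.

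The Remez inequality [19] states that a polynomial $r$ of degree at most $L$ on a convex body $\Omega\subset\mathbb R^R$ satisfies

$$\sup_\Omega|r|\le(4R|\Omega|/|E'|)^L\sup_{E'}|r|\qquad\text{for measurable }E'\subseteq\Omega.$$

Apply it to $r(z)=f^\pi_{\mu+Sz}(x_n)-y_n$, the centered ball $\Omega$ of radius $(1+\sqrt R)Z$, and the half $E'$ of $E$ on which $|r|$ is smallest. By (S1), $|r(0)|\geq c$, so $|r|\ge cZ^{-2RL}$ on the other half. The average of $\mathcal L(\mu+Sz)$ over $Q$ is thus at least $cZ^{-4RL}$.

The Gaussian density varies by a bounded factor on $Q$. Integrating over $z_0$ gives $\mathbb P(\mathcal B\cap\{\|z\|\le Z\})\le CZ^{4RL}F$, which proves (S3).

*Step 3: A gradient inequality.* We show that every $G\in\partial F(\theta)$ satisfies

$$\|G\|\ge cF\Lambda^{3/2}.\tag{S4}$$

Let $F^\circ(\theta)=\frac12\sum_n\mathbb E(f^{\pi_n}_{\mu+Sz}(x_n)-y_n)^2$. This polynomial vanishes at $(w_\star,0)$. The Łojasiewicz inequality [14] gives $\|\nabla F^\circ\|\ge c(F^\circ)^\beta$ nearby, for some $\beta\in(0,1)$. Outside $\mathcal B$, the integrands of $F$ and $F^\circ$ agree locally in the weights. Lemma S1(i) and (S3) therefore give

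$$\|G-\nabla F^\circ\|\le C\,\mathbb E\big[(1+\|z\|)^{2L}1_{\mathcal B}\big]\le CF\Lambda^C.\tag{S5}$$

If $F^\circ\ge F/2$, then $\|G\|\ge cF^\beta-CF\Lambda^C$, which implies (S4) for small $F$.

If $F^\circ<F/2$, then $\mathbb E[\mathcal L1_{\mathcal B}]>F/2$, and in particular $s>0$. Since $\|z\|>\delta/s$ on $\mathcal B$, Lemma S1(iii) gives

$$s\|G\|\ge\Big(\frac{\delta^2}{2s^2}-R\Big)F\ge\frac{cF}{s^2}.$$

Now (S4) follows from (S2).

*Step 4: Convergence.* By (S4) and Lemma S1(ii),

$$-\frac d{dt}\Lambda^{-1/2}=\frac{\|\dot\theta\|^2}{2F\Lambda^{3/2}}\ge c\|\dot\theta\|$$

while the flow is in the neighborhood and $F>0$. If $F$ reaches zero, the flow stops. A flow starting close enough to $(w_\star,0)$ therefore has length at most $C\Lambda_0^{-1/2}$, never leaves the neighborhood, and converges.

Also $\dot F\le-cF^2$, so $F=O(1/t)$, and (S2) gives $s^2=O(1/\log t)$. The Gaussian Poincaré inequality gives $V_t(x)\le Cs^2$ on bounded sets. ∎

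**Proof of (c).** Let $J(\mu)$ be the training Jacobian with respect to the stochastic layer. With fixed patterns the network is affine in that layer, so $F^\circ=\mathcal L(\mu)+\frac12\|J(\mu)S\|^2$. By the first inequality in (S5),

$$\dot S=-J^\top JS+E,\qquad\|E\|\le e^{-c/s^2}.$$

Let $\Pi_t$ project onto $\ker J(\mu_t)$, and put $\chi=\|\dot\Pi\|_{\rm op}$. For a small prior, Step 4 ensures that $s$ stays small, $JJ^\top\succeq\lambda I$ for a fixed $\lambda>0$, and $\int\chi\le1/10$. The norms $a=\|\Pi S\|$ and $b=\|(I-\Pi)S\|$ satisfy

$$\dot a\ge-\chi s-\|E\|,\qquad\dot b\le-\lambda b+\chi s+\|E\|.$$

Initially $b/a\le1/2$. While $b\le a$, we have $\frac d{dt}(b/a)\le-\lambda b/a+3\chi+\lambda/2$. Hence $b/a\le4/5$ throughout.

It follows that $\tilde a=a\exp(2\int_0^t\chi)$ satisfies $\dot{\tilde a}\ge-2e^{-c/\tilde a^2}$. The derivative of $e^{c/(2\tilde a^2)}$ is then bounded above. So $a$ never vanishes, and $s^2\ge a^2\ge c/\log t$ for large $t$. ∎

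### S1.4 The Rank Threshold (Proof of Theorem 3)

Let $B$ stack the $B_j$, put $\vartheta=(m,B)$, and let $h(x)\in\mathbb R^D$ be the random hidden activations. Define $\Phi:\mathbb R^D\to L^2(z;\mathbb R^N)$ by $\Phi v=(v^\top h(x_n))_n$. Then

$$F=\tfrac12\|\Phi b-y\|^2+\tfrac12\|\Phi A\|^2,\qquad V(x)=\mathbb E\|A^\top h(x)\|^2+\operatorname{Var}(b^\top h(x)),$$

$$\dot b=-\Phi^*(\Phi b-y),\qquad\dot A=-\Phi^*\Phi A.$$

Write $A_t=\sigma_2D^{-1/2}U_t$, where $U_0=I$ and $\|U_t\|_{\rm op}\le1$.

We have $\|h(x)\|_{L^2}\le\|\vartheta\|$. Changing $\vartheta$ changes $h(x)$ by at most $\|\Delta\vartheta\|$ in $L^2$, and changing its backbone feature $k$ changes it by at most $\|\vartheta\|\|\Delta k\|$. With high probability $\|\vartheta_0\|^2\le CD$, so $F(\theta_0)\le C$. Since $\sqrt{2F}$ is $\sqrt N(\|b\|+\|A\|_{\rm op})$-Lipschitz in $\vartheta$, Lemma S1 gives

$$\int_0^\infty\|\dot\theta\|^2\le C,\qquad\|\dot\vartheta\|\le C(\|b\|+\|A\|_{\rm op}).\tag{S6}$$

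For any absolutely continuous comparator $b^\circ$, direct expansion gives

$$\frac d{dt}\|b-b^\circ\|^2=-\|\Phi b-y\|^2-\|\Phi(b-b^\circ)\|^2+\|\Phi b^\circ-y\|^2-2\langle b-b^\circ,\dot b^\circ\rangle.\tag{S7}$$

The same identity with $y=0$ holds for $A$, and for $U_tv$ with $v$ fixed. We construct comparators with the next lemma.

**Lemma S3.** *Let $m$ be uniform on $[-1,1]^d$, and let $k_0,\dots,k_M$ be pairwise non-parallel unit vectors. Let $G_0,\dots,G_J$ be continuous functions, no nontrivial combination of which is a polynomial on $(-1,1)$. There is a bounded $g$ with any prescribed values of $\mathbb E[g(m)G_i(m^\top k_0)]$, $0\le i\le J$, such that $\mathbb E[g(m)G(m^\top k_n)]=0$ for every continuous $G$ and every $n\ge1$.*

*Proof.* Choose $\xi_n\perp k_n$ with $\xi_n^\top k_0\ne0$. Take $g=\prod_{n=1}^M(\xi_n^\top\nabla)\chi$, with $\chi$ smooth and compactly supported inside the cube. Integration by parts gives the vanishing. If the linear map from $\chi$ to the prescribed values were not onto, some nontrivial combination $G$ of the $G_i$ would satisfy $G^{(M)}=0$ on $(-1,1)$ as a distribution. It would then be a polynomial there. ∎

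Let $r_v(u)=\mathbb E[u+\sqrt v\zeta]_+$ for $\zeta\sim\mathcal N(0,1)$. The functions $\partial_v^ir_v|_{v=\sigma_1^2}$, $0\le i\le J$, satisfy the hypothesis of the lemma. Indeed, they are analytic, and their second derivatives are a Gaussian density times polynomials of the distinct degrees $2i$.

#### S1.4.1 Collapse

We may assume $p\le1$. Fix $T=\sigma_2^2/\varepsilon$. By (S6), $\omega_t$ stays in a fixed ball for $t\le T$. Constants denoted $C_T$ may depend on $T$, and the others do not.

*Step 1: The noise excites every direction.* By Gaussian concentration and a union bound, with high probability the initialization satisfies

$$\max_{j,j'}\|B_jB_{j'}^\top-\sigma_1^21_{j=j'}I_d\|\le D^{-p/3},\qquad\|B\|_{\rm op}^2\le CD^{1-p}.$$

For any unit $k$, the activations are thus $[m_j^\top k+s_j\zeta_j]_+$, where $s_j\in[\sigma_1/2,2\sigma_1]$. The $\zeta_j$ are jointly Gaussian with unit variances and correlations $|\varrho_{jj'}|\le CD^{-p/3}$ for $j\ne j'$.

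Let $c_{ji}$ be the normalized Hermite coefficients of activation $j$. The covariance of the activations is the sum over $i\ge1$ of the positive semidefinite matrices $(c_{ji}c_{j'i}\varrho_{jj'}^i)_{jj'}$. Keep only the terms with $i\ge6/p$. Their sum has off-diagonal entries $O(D^{-2})$.

Its diagonal entries are at least some constant $5\kappa>0$. This is because a shifted ReLU is not a polynomial, and $(m_j^\top k,s_j)$ ranges over a compact set. Gershgorin's theorem gives $\Phi^*\Phi\succeq4\kappa I$ at $\vartheta_0$, for every $\omega$. Consequently,

$$\Phi^*\Phi\succeq\kappa I\qquad\text{whenever }\|\vartheta-\vartheta_0\|\le\sqrt{\kappa/N}.\tag{S8}$$

*Step 2: A small output mean fits the data.* Fix an integer $J\ge1/p$. By Lemma S3, the linear map

$$g\mapsto\Big(\partial_v^i\,\mathbb E[g(m)r_v(m^\top k_\omega(x_n))]\big|_{v=\sigma_1^2}\Big)_{n\le N,\ 0\le i\le J}$$

is onto for each $\omega$. Surjectivity on a finite-dimensional space is an open condition. By compactness, one finite-dimensional space of bounded functions suffices for all $\omega$ in our ball. Let $g_\omega$ be its minimum-norm element with values $y_n$ for $i=0$ and $0$ for $i\geq1$. It is Lipschitz in $\omega$.

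Set $b^\circ_j=g_\omega(m_j)/D$, using the initial $m_j$. Then

$$\|b^\circ\|\le C_TD^{-1/2},\qquad\|\dot b^\circ\|\le C_TD^{-1/2}\|\dot\omega\|.$$

For fixed $z$, the initial vectors $B_jz$ are independent $\mathcal N(0,vI_d)$ with $v=\sigma_1^2|z|^2/R$. Symmetrization and contraction [20, Theorem 4.12] give, for each bounded $g$,

$$\mathbb E\sup_{\|k\|=1}\Big|\frac1D\sum_jg(m_j)[k^\top(m_j+B_jz)]_+-\mathbb E[g(m)r_v(m^\top k)]\Big|^2\le\frac{C_g(1+v)}D.$$

We apply this to a basis of our function space. By Taylor's theorem and the $O(1+\sqrt v)$ growth of $r_v$, for all $v\ge0$,

$$\big|\mathbb E[g_\omega(m)r_v(m^\top k_\omega(x_n))]-y_n\big|\le C_T|v-\sigma_1^2|^{J+1}.$$

The right side has mean square $O(R^{-J-1})=O(1/D)$. Integrating over $z$ and using Markov's inequality, we obtain with high probability

$$\|\Phi b^\circ-y\|^2\le C_T\log D/D$$

at $\vartheta_0$, uniformly in $\omega$. The bound extends to the ball in (S8), because $\|b^\circ\|\le C_TD^{-1/2}$.

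For $B=\sigma_1I_{dD}$, Step 1 holds with $p=1$ and zero correlations. Step 2 holds with $v=\sigma_1^2$, since the pairs $(m_j,B_jz)$ are then i.i.d. when $z$ is random.

*Step 3: Dynamics.* Consider times up to $T$ and before $\vartheta$ leaves the ball in (S8). By (S7) and Young's inequality,

$$\frac d{dt}\|b-b^\circ\|^2\le-\|\Phi b-y\|^2+\|\Phi b^\circ-y\|^2+\|\dot b^\circ\|^2/\kappa.$$

Integrating and using (S6) gives

$$\|b_t\|^2+\int_0^t\|\Phi b-y\|^2\le C_T\log D/D.$$

Then (S6) gives $\|\dot\vartheta\|=o(1)$ uniformly, so $\vartheta$ does not leave the ball before $T$.

Since $2\int_0^T\|\Phi A\|^2\le\|A_0\|^2=\sigma_2^2$, we have $TF(\theta_T)\le\int_0^TF\le\sigma_2^2/4+o(1)$. Thus $t_\varepsilon\le T$.

By (S8), $\|U_t\|_{\rm op}\le e^{-\kappa t}$. The Gaussian Poincaré inequality gives $\operatorname{Var}(b^\top h(x))\le\|b\|^2\|B\|_{\rm op}^2=o(1)$. Therefore

$$\sup_xV_t(x)\le Ce^{-2\kappa t}+o(1)\qquad(t\le T).$$

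On the other hand, $\frac d{dt}\log\det U=-\|\Phi\|^2\ge-CD$. The arithmetic–geometric mean inequality gives

$$F(\theta_t)\ge\tfrac\kappa2\|A_t\|^2\ge\tfrac\kappa2\sigma_2^2(\det U_t)^{2/D}\ge ce^{-Ct}.$$

Hence $e^{-Ct_\varepsilon}\le\varepsilon/c$. Substituting into the variance bound proves (b). ∎

#### S1.4.2 Survival

Now take $T=D^{-2/3}$. By (S6), the parameters move by at most $CD^{-1/3}$ up to time $T$. Thus $\Phi$ and $\bar h=\mathbb Eh(x)$ change by at most $CD^{1/6}$.

*Step 1: $F(\theta_T)\to0$ in probability.* It suffices to prove this along subsequences on which $R$ is constant or tends to infinity. Fix $\eta>0$. We first find $b^\circ$ with $\|b^\circ\|=O(D^{-1/2})$ and $\|\Phi_0b^\circ-y\|^2\le\eta$ with high probability.

If $R\to\infty$, the construction in Step 2 above, with $J=0$ and $\omega=\omega_0$, has expected squared error $O(1/D+1/R)$.

If $R$ is constant, use Lemma S3 to choose $g$ with $\mathbb E[g(m)[m^\top k_{\omega_0}(x_n)]_+]=y_n$, and set

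$$b^\circ_j=\frac{g(m_j)1_{\|B_j\|\le\delta}}{D\,\mathbb P(\|B_1\|\le\delta)}.$$

Over the initialization, $\Phi_0b^\circ$ has mean within $C\delta\sqrt R$ of $y$ in $L^2$, and variance $O(1/D)$. A small fixed $\delta$ therefore suffices.

Next, fix an integer $i$. The part of $\Phi_0$ of Hermite degree at most $i$ in $z$ has rank at most $N(R+1)^i$. Let $\Pi$ project onto its kernel, and put $A^\circ=\sigma_2D^{-1/2}\Pi$. The Hermite tail above degree $i$ of a function of $z$ has squared norm at most $1/i$ times its mean squared gradient. Hence

$$\|A^\circ-A_0\|^2\le\frac{\sigma_2^2N(R+1)^i}D=o(T),\qquad\|\Phi_0A^\circ\|^2\le\frac{\sigma_2^2N\|B\|^2}{iD}\le\frac Ci.$$

Both comparators have operator norm $O(D^{-1/2})$, so replacing $\Phi_0$ by $\Phi_t$ changes their errors by $o(1)$. Integrating (S7) for $b$ and for $A$ gives

$$2TF(\theta_T)\le2\int_0^TF\le o(T)+T(\eta+C/i).$$

Since $\eta$ and $i$ are arbitrary, the claim follows. In particular, $t_\varepsilon\le T$ with high probability.

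*Step 2: A direction that survives.* Let $r^R(u)=\mathbb E[u+\sigma_1\zeta\|z\|/\sqrt R]_+$, with $\zeta$ independent of $z$, and let $r^\infty=r_{\sigma_1^2}$. The second derivative of each is a density that is analytic and positive on $(0,\infty)$ and vanishes at infinity. So none is a polynomial on $(-1,1)$.

Lemma S3 gives a bounded $g$ such that

$$\mathbb E[g(m)r^R(m^\top k_{\omega_0}(x))]\ge1,\qquad\mathbb E[g(m)G(m^\top k_{\omega_0}(x_n))]=0$$

for all $n$ and all continuous $G$. Since $r^R\to r^\infty$ uniformly, one $g$ works for all large $R$. The bound on $g$ can thus be taken independent of $R$.

Put $v_j=g(m_j)/\sqrt D$, so that $\|v\|\le C$. For fixed $z$, the summands of $\Phi_0v$ are independent. They are centered, as one sees by conditioning on $B_j$. Hence $\mathbb E\|\Phi_0v\|^2\le C$, and with high probability $\|\Phi_tv\|^2\le CD^{1/3}$ for $t\le T$. By (S7),

$$\|U_tv-v\|^2\le CTD^{1/3}=o(1).$$

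At initialization, $\bar h^\top v/\sqrt D$ has mean at least $1$ and variance $O(1/D)$. Also $\|\bar h\|\le C\sqrt D$. With high probability, it follows that $\bar h^\top U_tv\ge\sqrt D/2$ for all $t\le T$. Therefore

$$V_t(x)\ge\|A_t^\top\bar h\|^2\ge\frac{\sigma_2^2(\bar h^\top U_tv)^2}{D\|v\|^2}\ge c,$$

with $c$ independent of $\varepsilon$. This proves (a). ∎

### S1.5 Binary Classification (Proof of Theorem 4)

Let $\psi(u)=-\log\log(1+e^{-u})$. This function is convex, with $0<\psi'\le1$. As $u\to\infty$, we have $\psi(u)-u\to0$ and $\psi'(u)\to1$.

Start at the time in the hypothesis, and change time by $d\tau=F\,dt$. Primes on quantities other than $\psi$ denote $d/d\tau$. Lemma S1(ii) gives $\Lambda'=\|\theta'\|^2$. Put $\rho=\|\theta\|$, and let $\bar\rho$ be its running maximum. For $K\ge1$, the hypothesis implies $\rho_0>0$.

Let $\nu$ be the probability measure on pairs $(n,z)$ with density $e^{-\psi(\gamma_n(\mu+Sz))}/F$ relative to counting measure times Gaussian measure. Put $M=\mathbb E_\nu\|z\|^2$. Lemma S1 and Euler's identity $\langle\xi,w\rangle=L\gamma_n(w)$, valid for $\xi\in\partial\gamma_n(w)$, give

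$$\mu'=\mathbb E_\nu[\psi'(\gamma_n)\xi],\qquad\big(\tfrac12\|S\|^2\big)'=R-M,\qquad\rho\rho'=L\,\mathbb E_\nu[\psi'(\gamma_n)\gamma_n].\tag{S9}$$

*Step 1: An approximate margin inequality.* On the unit ball around $z$, the function $\psi(\gamma_n(\mu+S\,\cdot))+\frac12\|\cdot\|^2$ has Lipschitz constant at most $\Gamma=C(e+\rho)^L(e+\|z\|)^L$, where $C\geq1$. Restrict the integral defining $F$ to the ball of radius $1/\Gamma$ around $z$. This gives, for all $n$ and $z$,

$$\psi(\gamma_n(\mu+Sz))\ge\Lambda-\|z\|^2-C\log(e+\rho).\tag{S10}$$

Define $\beta=C_0\log(e+\bar\rho)$ and $E=M-R+\beta$. Convexity gives $\psi'(u)u\ge\psi(u)-\psi(0)$. For a large enough $C_0$, (S9) and (S10) therefore imply

$$\mathbb E_\nu[\Lambda-\psi(\gamma_n)]_+\le E,\qquad\rho\rho'\ge L(\Lambda-E).\tag{S11}$$

Completing the square now gives

$$\Big(\log\frac\Lambda{\rho^L}\Big)'\ge\frac1\Lambda\Big\|\theta'-\frac{L\Lambda\theta}{\rho^2}\Big\|^2-\frac{L^2E}{\rho^2},\qquad\Big(\log\frac\Lambda{\bar\rho^L}\Big)'\ge-\frac{L^2E}{\bar\rho^2}.\tag{S12}$$

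The first inequality holds where $\rho>0$. The second follows because, almost everywhere, either $\bar\rho'=0$ or $(\bar\rho,\bar\rho')=(\rho,\rho')$.

*Step 2: The error is integrable.* For $\alpha\ge0$, the weight $\bar\rho^{-\alpha}$ is nonincreasing. Integrating the middle identity in (S9) by parts gives

$$\int_0^\tau(M-R)\bar\rho^{-\alpha}\le\tfrac12\rho_0^{2-\alpha}.\tag{S13}$$

Likewise $\int(\rho^2-\bar\rho^2)'\bar\rho^{-\alpha}\le0$, since $\rho^2-\bar\rho^2$ is nonpositive and starts at zero. Together with (S11), this yields

$$\int_0^\tau(\Lambda-\beta)\bar\rho^{-\alpha}\le\frac1L\int_{\rho_0}^{\bar\rho}r^{1-\alpha}\,dr+\tfrac12\rho_0^{2-\alpha}.\tag{S14}$$

Take $K=8e^{L^2}C_0$, so that $\Lambda_0\ge8e^{L^2}\beta_0$. As long as $\beta\le\Lambda/4$, we have $\beta\le(\Lambda-\beta)/3$. The case $\alpha=2$ of (S13) and (S14) then gives

$$\int_0^\tau E\bar\rho^{-2}\le1+\frac1{3L}\log\frac{\bar\rho}{\rho_0}.$$

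By (S12), $\Lambda\ge8\beta_0(\bar\rho/\rho_0)^{2L/3}$. This is at least $8\beta$, because $\beta\le\beta_0\bar\rho/\rho_0$. By continuity, these inequalities hold for all time.

If $\bar\rho$ were bounded, $F$ would be bounded below and $\tau$ would tend to infinity, contradicting (S14). Hence $\bar\rho\to\infty$.

Since $\Lambda\ge c\bar\rho^{4/3}$, we have $\beta\le C\Lambda/\bar\rho$. The case $\alpha=3$ of (S14) gives $\int\Lambda\bar\rho^{-3}<\infty$. With (S13), we conclude that $\int E\bar\rho^{-2}<\infty$.

*Step 3: Parts (a) and (b).* Now (S12) gives $\Lambda\ge c\bar\rho^L$, while Jensen's inequality gives $\Lambda\le\mathbb E\,\psi(\gamma_1(\mu+Sz))\le C(1+\rho^L)$. Eventually, therefore, $\rho\asymp\bar\rho$ and $\Lambda\asymp\rho^L$. The first inequality in (S12) shows that $\Lambda/\rho^L$ has a finite positive limit, and that its squared term is integrable.

By (S14) with $\alpha=L$, the time $\tau$ is bounded if $L\ge3$ and is $O(\log\rho)$ if $L=2$. By (S9), $\|S\|^2\le\|S_0\|^2+2R\tau$. In particular $\|\mu\|/\rho\to1$, which proves (a).

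For fixed $z_0$, substitute $z=\Lambda^{1/L}z_0$ in (S10) and use $\psi(u)\le[u]_++\psi(0)$. This gives

$$[\gamma_n(\tilde\mu+Sz_0)]_+\ge1-\Lambda^{2/L-1}\|z_0\|^2-o(1),$$

which proves (b). Taking $z_0=0$ also gives $\gamma_n(\mu_\star)\ge1$ for every $L\geq2$.

*Step 4: Parts (c) and (d).* Change time again by $ds=\Lambda\rho^{-2}d\tau$, and put $\delta=\|\rho\theta'/\Lambda-L\theta/\rho\|$. Steps 2 and 3 give

$$\int(\delta^2+E/\Lambda)\,ds<\infty,\qquad\Big|\frac{d\log\rho}{ds}-L\Big|\le\delta,\qquad\Big\|\frac d{ds}\frac\theta\rho\Big\|\le\delta.$$

Since $\rho\to\infty$, it follows that $s\to\infty$.

If $L\le3$, then also $\int(M/\rho)\,ds\le C\int M\bar\rho^{L-3}d\tau<\infty$. This follows from (S13), using that $\tau$ is bounded for $L=3$ and that $\int\bar\rho^{-1}d\tau\le C\int\Lambda\bar\rho^{-3}d\tau$ for $L=2$.

Take $s_k\to\infty$ along which $\tilde\mu\to\mu_\star$. In $[s_k,s_k+1]$, choose times at which $\delta\to0$ and $E/\Lambda\to0$, and also $M/\rho\to0$ if $L\le3$. The direction $\theta/\rho$ moves by $o(1)$ on these intervals, so $\tilde\mu\to\mu_\star$ at the chosen times.

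By the definition of $\nu$, we have $\mathbb E_\nu e^{\psi(\gamma_n)-\Lambda}=N$, and hence $\mathbb E_\nu[\psi(\gamma_n)-\Lambda]_+\le N$. Together with (S11), this shows that $\psi(\gamma_n)/\Lambda\to1$ in $\nu$-probability.

Put $\tilde w=(\mu+Sz)/\Lambda^{1/L}$ and $\tilde\xi=\xi/\Lambda^{1-1/L}\in\partial\gamma_n(\tilde w)$. Then $\gamma_n(\tilde w)\to1$ in probability. Since $\delta\to0$, (S9) gives

$$\frac{\|\mu_\star\|^2}L\,\mathbb E_\nu\big[\psi'(\gamma_n(\mu+Sz))\,\tilde\xi\big]\to\mu_\star.$$

Part (c) follows by taking $\lambda_k$ to be the image of $\|\mu_\star\|^2\psi'\nu/L$ under $(n,z)\mapsto(n,\tilde w,\tilde\xi)$.

If $L\le3$, then $\mathbb E_\nu\|\tilde w-\tilde\mu\|^2\le C\|S\|^2M/\rho^2\to0$. Since $\|\tilde\xi\|\le C(1+\|\tilde w\|^2)$, the subgradients are uniformly integrable. Pass to a subsequence on which the mass that $\lambda_k$ assigns to each index $n$ converges to some $\lambda_n^\star\geq0$. The Clarke subdifferential is convex-valued and upper semicontinuous, so

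$$\mu_\star\in\sum_n\lambda_n^\star\,\partial\gamma_n(\mu_\star),\qquad\lambda_n^\star\big(\gamma_n(\mu_\star)-1\big)=0.$$

With the feasibility from Step 3, these are the KKT conditions in (d). ∎
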